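# Complete Degrees and a Transfinite Hierarchy for Partial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber compared classes of languages by strong and weak reductions for partial learning. They gave examples of complete classes and separated several degrees below the class of regular languages. We characterize the strongly complete classes, as well as the classes lying strongly above or below the regular languages. In particular, the unary regular languages are strongly equivalent to the class of all recursive languages, and the recursively enumerable Turing degrees embed between this degree and the complete one. For weak reductions we introduce an ordinal rank. When the reductions may use an oracle, the rank characterizes completeness and decides the comparison of any two classes of different ranks. For computable reductions it yields a chain of incomplete degrees of length $\omega_1$ below the regular languages.

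## 1 Introduction

In Gold's model [6], a learner reads a list of the elements of a language and must converge to a grammar for it. The regular languages cannot be learned in this way. Osherson, Stob and Weinstein [11] relaxed the criterion to *partial learning*, where exactly one conjecture must recur forever and that conjecture must be correct. They showed that a single learner then succeeds on the class $\mathcal E$ of all recursively enumerable (r.e.) languages.

Since every class is partially learnable, a finer measure is needed to tell easy classes from hard ones. Jain and Kinber [7] obtained one by adapting the reductions of Freivalds, Kinber and Smith [5] and of Jain and Sharma [9]. A reduction translates texts in one direction and conjectures in the other. It is *strong* if the translated language depends only on the original language. A *weak* reduction need not have this property.

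Jain and Kinber exhibited a weakly complete class $\mathbf{iCOINIT}_*$ and a strongly complete class built from finite sequences of left r.e. reals. They proved that the class $\mathcal R$ of recursive languages is not strongly complete. They also separated a number of classes below a class $\mathbf{iRINIT}$, placed $\mathbf{iRINIT}$ strictly below the class $\mathcal{REG}$ of regular languages, and announced a further hierarchy indexed by finite sequences. Our comparisons and theorem references are to the conference version of [7].

Our main result (Theorem 7) concerns the chain $\mathcal{CUT}_B$ of left cuts of the reals $r+\sum_{n\in B}2^{-n}$, where $B$ is a fixed r.e. set and $r$ ranges over the rationals. It determines exactly which classes are strongly reducible to this chain. It has three consequences.

- The classes $\mathcal{REG}$ and $\mathcal R$ have the same strong degree, even over a one-letter alphabet (Theorem 10). Thus every indexed family strongly reduces to $\mathcal{REG}$, and the regular, context-free, context-sensitive and recursive languages are equally hard.
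- Strong completeness, and strong reducibility to and from $\mathcal{REG}$, have necessary and sufficient conditions valid for arbitrary classes of r.e. languages (Theorem 11).
- The r.e. Turing degrees embed into the strong degrees, with $\mathcal R$ at the bottom and $\mathcal E$ at the top (Theorem 13). The incompleteness theorem of [7] says that these two endpoints differ.

For weak reductions we repeatedly delete the languages that have a tell-tale set in the sense of Angluin [1]. The length of this process is the *rank* of the class. If the operators may use an oracle, a class is complete exactly when the process never exhausts it (Theorem 19), and a class of smaller rank is strictly easier than a class of larger rank (Theorem 22). The class $\mathbf{iRINIT}$ has rank 2. Between it and $\mathcal{REG}$ we construct a chain of length $\omega_1$ that is strictly increasing under both computable reducibilities (Theorem 23).

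For weak completeness under computable operators we obtain a sufficient condition and a necessary condition that differ by two Turing jumps. An exact criterion in that case is left open.

The closest precedent for Theorem 11 is due to Jain, Kinber and Wiehagen [8]. They characterized the complete classes in Gold's model, and the use of chains indexed by the rationals comes from their work. Left r.e. reals were used for partial learning in [7]. Our rank is modelled on the Cantor–Bendixson rank, which Luo and Schulte [10] applied to mind changes. De Brecht and Yamamoto [4] gave the topological meaning of tell-tales. Noncomputable reductions and partial learning have also been studied for algebraic structures [2].

## 2 Preliminaries

We follow [12] for recursion theory. $N$ and $\mathbb Q$ are the natural and rational numbers. Rationals and strings are identified with natural numbers by recursive bijections. The symbol $\subset$ denotes proper inclusion, $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, and $D_x$ is the finite set with canonical index $x$.

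$W_e$ is the r.e. language with grammar $e$. Its standard finite approximations are $\emptyset=W_{e,0}\subseteq W_{e,1}\subseteq\cdots$. The halting set is $K$. We fix a one-one recursive function $pad$ with $W_{pad(e,x)}=W_e$.

$W_u^B$ is the $u$-th set r.e. in $B$. The set $W^B_{u,k}$ consists of those $x<k$ that enter $W_u^B$ within $k$ steps, with all oracle queries below $k$. It depends only on $u$, $k$ and $B\cap[0,k)$.

We use the following standard facts. Inclusion and equality of r.e. sets are $\Pi^0_2$ relations of their grammars. The $\Sigma^0_3$ sets are the sets r.e. in $\emptyset''$. Each of them has the form $\{x:(\exists z)[W_{h(x,z)}\text{ is infinite}]\}$ with $h$ recursive.

All classes are subclasses of $\mathcal E$, and hence countable. An *indexed family* is a uniformly recursive sequence of languages. $\mathcal{REG}$ is taken over any fixed nonempty finite alphabet, and $\mathcal{PER}$ is the class of periodic subsets of $N$.

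A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. The set of numbers occurring in it is $\mathrm{content}(T)$, and $T$ is a text *for* that set. Its prefix of length $s$ is $T[s]$. The same notation applies to finite sequences. We write $\Lambda$ for the empty sequence, $\diamond$ for concatenation, and $\sigma\subseteq\tau$ when $\tau$ extends $\sigma$.

**Definition 1** [11]. A sequence of numbers *identifies* $L$ if exactly one number occurs in it infinitely often, and that number is a grammar for $L$. A learner *partially learns* $L$ if its conjectures on each text for $L$ identify $L$.

An *operator* is a computable map on finite sequences that preserves extension and takes infinite sequences, in the limit, to infinite sequences. For an operator $\Theta$, put
$$\Theta(L)=\{\mathrm{content}(\Theta(T)):T\text{ is a text for }L\}.$$

**Definition 2** [7]. $\mathcal L$ is *weakly reducible* to $\mathcal M$, written $\mathcal L\le_w\mathcal M$, if there are operators $\Theta,\Psi$ such that, for every $L\in\mathcal L$,

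(a) $\Theta(L)\subseteq\mathcal M$, and

(b) $\Psi$ takes every sequence identifying a member of $\Theta(L)$ to a sequence identifying $L$.

If each such $\Theta(L)$ can be made a singleton, $\mathcal L$ is *strongly reducible* to $\mathcal M$, written $\mathcal L\le_s\mathcal M$.

Both relations are transitive. We use $<$ and $\equiv$ for the associated strict orders and equivalences. A class $\mathcal M$ is *weakly complete* if $\mathcal E\le_w\mathcal M$, and *strongly complete* if $\mathcal E\le_s\mathcal M$.

We write $\le_w^*$ for weak reducibility by operators that need not be computable. Equivalently, they are computable relative to some oracle.

## 3 Basic Properties of Reductions

The first lemma replaces $\Psi$ by a function on grammars. A *decoder* for $\Theta$ on $\mathcal L$ is a partial function $\psi$ such that $\psi(p)$ is a grammar for $L$ whenever $L\in\mathcal L$ and $W_p\in\Theta(L)$. The padding argument below is that of [7, Proposition 6].

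**Lemma 3.** *Suppose $\Theta$ satisfies Definition 2(a). A computable $\Psi$ satisfying (b) exists iff there is a partial $\emptyset''$-recursive decoder. An arbitrary such $\Psi$ exists iff there is a decoder.*

*Proof.* Given $\Psi$, let $\psi(p)$ be the least number occurring infinitely often in $\Psi(ppp\ldots)$. This is a decoder, and it is partial $\emptyset''$-recursive if $\Psi$ is computable.

Given an arbitrary decoder, extend it to a total function and let $\Psi$ replace each input $p$ by $pad(\psi(p),p)$.

Now let $\psi$ be a partial $\emptyset''$-recursive decoder. Choose a recursive $h$ such that $\psi(p)=q$ iff $W_{h(p,\langle q,z\rangle)}$ is infinite for some $z$. Uniformly in $p$, generate an infinite sequence $j_0,j_1,\ldots$ in which each $j$ occurs once, and once more for each element of $W_{h(p,j)}$. Writing $j_k=\langle q_k,z_k\rangle$, put
$$y_k^p=pad\bigl(q_k,\langle j_k,\mathrm{card}\{l<k:j_l<j_k\}\rangle\bigr).$$

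Suppose $\psi(p)$ is defined. For the least $j$ occurring infinitely often, the count in this formula is eventually constant. For every larger $j$ occurring infinitely often, the count tends to infinity. Hence $y_0^p,y_1^p,\ldots$ identifies $W_{\psi(p)}$.

Let $\Psi$ replace the $(k+1)$-st occurrence of $p$ by $pad(y_k^p,p)$. An input occurring finitely often contributes only outputs occurring finitely often, so (b) holds. ∎

In particular, in any reduction the classes $\Theta(L)$, $L\in\mathcal L$, are pairwise disjoint.

An *r.e. map* is a map on subsets of $N$ of the form
$$\Gamma(X)=\{y:(\exists x)[\langle x,y\rangle\in W\text{ and }D_x\subseteq X]\},$$
where $W$ is r.e. Such a map preserves inclusion and commutes with increasing unions.

**Lemma 4.** (a) *$\mathcal L\le_s\mathcal M$ iff there are an r.e. map $\Gamma$ taking $\mathcal L$ into $\mathcal M$ and a partial $\emptyset''$-recursive $\psi$ taking each grammar for $\Gamma(L)$ to a grammar for $L$, for all $L\in\mathcal L$.*

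(b) *If $\{e:W_e\in\mathcal L\}$ is $\Sigma_3^0$, such a $\psi$ exists whenever $\Gamma$ is one-one on $\mathcal L$.*

*Proof.* (a) Given a strong reduction, let $\Gamma(X)$ be the union of the sets $\mathrm{content}(\Theta(\sigma))$ with $\mathrm{content}(\sigma)\subseteq X$. Each such $\sigma$ extends to a text for $X$, so $\Theta(L)=\{\Gamma(L)\}$ for $L\in\mathcal L$. Conversely, for any r.e. map $\Gamma$, a text for $\Gamma(X)$ can be computed from a text for $X$. Now apply Lemma 3.

(b) With oracle $\emptyset''$, search for $e$ such that $W_e\in\mathcal L$ and $\Gamma(W_e)=W_p$. ∎

For weak reductions we need a version of the locking sequence argument of Blum and Blum [3]. Say that $\sigma$ is *from* $L$ if $\mathrm{content}(\sigma)\subseteq L$. For such $\sigma$, put
$$\Theta[\sigma,L]=\bigcup\{\mathrm{content}(\Theta(\tau)):\tau\supseteq\sigma,\ \tau\text{ is from }L\}.$$
Call $\sigma$ *stable for $L$* if $\Theta[\tau,L]=\Theta[\sigma,L]$ for every $\tau\supseteq\sigma$ from $L$.

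**Lemma 5.** *Suppose $\Theta,\Psi$ witness $\mathcal L\le_w^*\mathcal M$, and let $L\in\mathcal L$.*

(a) *Every sequence from $L$ has an extension that is stable for $L$.*

(b) *If $\sigma$ is stable for $L$, then $\Theta[\sigma,L]\in\Theta(L)$.*

(c) *Let $\mathcal L'\subseteq\mathcal L$, and suppose every finite subset of $L$ lies in some $L'\in\mathcal L'$ with $L'\subset L$. Let $\sigma$ be stable for $L$, and let $F\subseteq\Theta[\sigma,L]$ be finite. Then there are $L'\in\mathcal L'$ and $\sigma'$ stable for $L'$ such that*
$$F\subseteq\Theta[\sigma',L']\subset\Theta[\sigma,L].$$

*Proof.* (a) Suppose $\sigma$ has no stable extension. Consider any $\tau\supseteq\sigma$ from $L$ and any $M\in\Theta(L)$. If $\Theta[\tau,L]\not\subseteq M$, some extension $\tau'$ of $\tau$ from $L$ produces an element outside $M$. Otherwise some such extension satisfies $\Theta[\tau',L]\subset\Theta[\tau,L]\subseteq M$. In both cases, no text for $L$ extending $\tau'$ is mapped to a text for $M$.

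Exclude the countably many $M\in\Theta(L)$ in turn, inserting the successive terms of a text for $L$ between the steps. The resulting text for $L$ has its image outside $\Theta(L)$, a contradiction.

(b) Starting from $\sigma$, alternately append the next term of a text for $L$ and extend within $L$ to produce the next element of $\Theta[\sigma,L]$, if there is one. Stability makes the latter step possible. The image of the resulting text has content $\Theta[\sigma,L]$.

(c) By stability, some $\tau\supseteq\sigma$ from $L$ has $F\subseteq\mathrm{content}(\Theta(\tau))$. Choose $L'\in\mathcal L'$ with $\mathrm{content}(\tau)\subseteq L'\subset L$, and extend $\tau$ to $\sigma'$ stable for $L'$. Then $F\subseteq\Theta[\sigma',L']\subseteq\Theta[\sigma,L]$. The last inclusion is proper by (b), since $\Theta(L)$ and $\Theta(L')$ are disjoint. ∎

## 4 Strongly Complete Classes and the Class $\mathcal R$

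For a real $x$, let $\mathrm{Cut}(x)=\{q\in\mathbb Q:q<x\}$. For an r.e. set $B$, let
$$a_B=\sum_{n\in B}2^{-n},\qquad \mathcal{CUT}_B=\{\mathrm{Cut}(a_B+r):r\in\mathbb Q\}.$$
These languages are uniformly r.e., so the set of all their grammars is $\Sigma_3^0$.

Reducibility to $\mathcal{CUT}_B$ depends on whether the oracle $B$ can detect that the input has gone beyond a given language. Say that a set $X$ *triggers* $u$, relative to $B$, if $D_x\subseteq X$ for some $x\in W_u^B$.

**Definition 6.** A *$B$-guard system* for $\mathcal L$ is a $\Sigma_3^0$ set $S\subseteq N\times N$ with the following properties.

(G1) Every $L\in\mathcal L$ equals $W_e$ for some $(e,u)\in S$ such that $L$ does not trigger $u$.

(G2) If $(e,u)\in S$, $L\in\mathcal L$ and $W_e\subset L$, then $L$ triggers $u$.

The requirement that $S$ be $\Sigma_3^0$ is not relativized to $B$.

**Theorem 7.** *For every r.e. set $B$ and every class $\mathcal L$, we have $\mathcal L\le_s\mathcal{CUT}_B$ iff $\mathcal L$ has a $B$-guard system.*

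*Proof.* Write $a=a_B$.

*Necessity.* Take $\Gamma$ and $\psi$ from Lemma 4. Let $p(r)$ be a grammar for $\mathrm{Cut}(a+r)$, computed from $r$.

The set $\mathrm{Cut}(a)$ is recursive in $B$. This is trivial if $a$ is rational, and otherwise follows by approximating $a$ with oracle $B$. Hence there is a recursive function $u$ with
$$W^B_{u(r)}=\{x:\Gamma(D_x)\not\subseteq\mathrm{Cut}(a+r)\}.$$
Thus $X$ triggers $u(r)$ iff $\Gamma(X)\not\subseteq\mathrm{Cut}(a+r)$. The set
$$S=\{(e,u(r)):r\in\mathbb Q,\ \psi(p(r))=e,\ \Gamma(W_e)=\mathrm{Cut}(a+r)\}$$
is $\Sigma_3^0$.

If $L\in\mathcal L$ and $\Gamma(L)=\mathrm{Cut}(a+r)$, the pair $(\psi(p(r)),u(r))$ satisfies (G1). For (G2), let $(e,u(r))\in S$ with witness $r$. Suppose $L\in\mathcal L$ contains $W_e$ and does not trigger $u(r)$. Then
$$\mathrm{Cut}(a+r)=\Gamma(W_e)\subseteq\Gamma(L)\subseteq\mathrm{Cut}(a+r).$$
So $p(r)$ is a grammar for $\Gamma(L)$, and $L=W_{\psi(p(r))}=W_e$.

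*Sufficiency.* We code the input by a sequence of signed digits. A digit will be zero only when it certifies a correct grammar, and the first zero will make the value of the sequence rational. An error caused by a wrong approximation to $B$ will be absorbed by the later increase of $a$.

Let $\Delta=\{0\}\cup\{2^{-k},-2^{-k}:k\in N\}$. For a sequence $g=(g_0,g_1,\ldots)$ over $\Delta$, put
$$w_i(g)=\prod_{j<i}\frac{|g_j|}{8},\qquad \mathrm{val}(g)=\sum_{i\ge0}g_i\,w_i(g).$$
The $i$-th term has absolute value at most $8^{-i}$. Therefore $\mathrm{val}$ is continuous under coordinatewise convergence, and can be computed from the digits to any precision.

**Claim 8.** *Suppose $g$ and $g'$ first differ at $j$, have no zero before $j$, and satisfy $g_j<g_j'$. Then*
$$0<\mathrm{val}(g')-\mathrm{val}(g)\le\tfrac87\bigl(|g_j|+|g_j'|\bigr).$$

To see this, let $J(t)=[\,t-|t|/7,\ t+|t|/7\,]$. For $t\in\Delta$ these intervals are pairwise disjoint and ordered like their centres, since $\frac87 2^{-k-1}<\frac67 2^{-k}$.

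The terms after position $j$ have total absolute value at most $w_j(g)|g_j|/7$. Hence
$$\mathrm{val}(g)\in\sum_{i<j}g_iw_i(g)+w_j(g)\,J(g_j).$$
The same holds for $g'$, with the same initial sum and the same weight $w_j(g)\in(0,1]$. The claim follows.

If $g$ has a zero, then $\mathrm{val}(g)$ is rational and depends only on the digits up to the first zero. By Claim 8 it also determines those digits. They can be computed from this rational by searching through the finite strings over $\Delta$ whose only zero is at the end.

Now let $S$ be a $B$-guard system for $\mathcal L$. Choose a recursive $h$ such that $(e,u)\in S$ iff $W_{h(e,u,z)}$ is infinite for some $z$. List all triples recursively as $(e_i,u_i,z_i)$, and put $I_i=W_{h(e_i,u_i,z_i)}$.

For $X\subseteq N$, define
$$R_i(X)=\{k:\mathrm{card}(I_i)\ge k\text{ and }W_{e_i,k}\subseteq X\},$$
$$c_{i,k}(X)=\begin{cases}2^{-k}&\text{if }D_x\subseteq X\text{ for some }x\in W^B_{u_i,k},\\-2^{-k}&\text{otherwise,}\end{cases}$$
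$$g_i(X)=\sup\{c_{i,k}(X):k\in R_i(X)\}.$$
The set $R_i(X)$ is a nonempty initial segment of $N$, and $g_i(X)\in\Delta$. The supremum is zero exactly when $R_i(X)=N$ and all the $c_{i,k}(X)$ are negative. In other words,
$$g_i(X)=0\iff I_i\text{ is infinite},\ W_{e_i}\subseteq X,\text{ and }X\text{ does not trigger }u_i.\tag{1}$$
Put
$$f(X)=a+\tfrac12\mathrm{val}(g(X)),\qquad \Gamma(X)=\mathrm{Cut}(f(X)).$$

We must show that $\Gamma$ is an r.e. map, although its definition uses $B$. Let $B_s$ and $I_{i,s}$ be the standard finite approximations to $B$ and $I_i$. For finite $D$, define $R_i(D,s)$, $c_{i,k}(D,s)$ and $g_i(D,s)$ as above, with $D,I_{i,s},B_s$ in place of $X,I_i,B$. Each $R_i(D,s)$ is finite and nonempty. The digits $g_i(D,s)$ are therefore computable and nonzero. The reals
$$f(D,s)=a_{B_s}+\tfrac12\mathrm{val}(g(D,s))$$
are uniformly computable.

**Claim 9.** *For every $X\subseteq N$, $f(X)=\sup\{f(D,s):D\subseteq X\text{ finite},\ s\in N\}$.*

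First we show that $f(D,s)\le f(X)$ when $D\subseteq X$. Put $g=g(X)$ and $g'=g(D,s)$. As $g'$ has no zero, Claim 8 applies at the first difference between these sequences. If there is no difference, or if $g'$ is smaller there, the inequality follows from $a_{B_s}\le a$.

Otherwise $g_j<g_j'$ at the first difference $j$. Choose $k\in R_j(D,s)\subseteq R_j(X)$ with $g_j'=c_{j,k}(D,s)$. Then
$$c_{j,k}(X)\le g_j<g_j'=c_{j,k}(D,s).$$
The outer terms must be $-2^{-k}$ and $2^{-k}$. Since $D\subseteq X$, this forces $W^{B_s}_{u_j,k}\ne W^B_{u_j,k}$. So $B-B_s$ has an element below $k$, and $a-a_{B_s}\ge2\cdot2^{-k}$. On the other hand $|g_j|,|g_j'|\le2^{-k}$, so Claim 8 gives
$$\tfrac12\bigl(\mathrm{val}(g')-\mathrm{val}(g)\bigr)\le\tfrac87\,2^{-k}<a-a_{B_s}.$$
This proves the inequality.

Next let $X_s=X\cap[0,s)$ and fix $i$. The sets $R_i(X_s,s)$ increase to $R_i(X)$. For each $k$, we have $c_{i,k}(X_s,s)=c_{i,k}(X)$ for all large $s$. If $R_i(X)$ is finite, it follows that $g_i(X_s,s)=g_i(X)$ for all large $s$.

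If $R_i(X)=N$, fix $m$ and put $b=\max_{k\le m}c_{i,k}(X)\ge-2^{-m}$. For all large $s$, both $g_i(X_s,s)$ and $g_i(X)$ lie in $[b,\max(b,2^{-m})]$. This interval has length at most $2^{1-m}$.

In either case $g_i(X_s,s)\to g_i(X)$. By continuity, $f(X_s,s)\to f(X)$, which proves Claim 9.

Thus $q\in\Gamma(X)$ iff $q<f(D,s)$ for some $s$ and some finite $D\subseteq X$. The relation $q<f(D,s)$ is r.e., so $\Gamma$ is an r.e. map.

Finally, let $L\in\mathcal L$. By (G1) and (1), $g(L)$ has a zero. Hence $f(L)\in a+\mathbb Q$ and $\Gamma(L)\in\mathcal{CUT}_B$. If $j$ is the position of the first zero, then $(e_j,u_j)\in S$, and (1) and (G2) give $W_{e_j}=L$.

Given a grammar $p$ for $\Gamma(L)$, use $\emptyset''$ to find the rational $r$ with $W_p=\mathrm{Cut}(a+r)$. Recover $j$ from $\mathrm{val}(g(L))=2r$ and output $e_j$. By Lemma 4, $\mathcal L\le_s\mathcal{CUT}_B$. ∎

The cases $B=K$ and $B=\emptyset$ give the degrees of $\mathcal E$ and $\mathcal R$.

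**Theorem 10.** (a) *$\mathcal{CUT}_K$ is strongly complete.*

(b) $\mathcal R\equiv_s\mathcal{CUT}_\emptyset\equiv_s\mathcal{PER}\equiv_s\mathcal{REG}$.

*Proof.* (a) Choose a recursive $u$ with $W^K_{u(e)}=\{x:D_x\not\subseteq W_e\}$. The pairs $(e,u(e))$ form a $K$-guard system for $\mathcal E$.

(b) Let $S$ consist of the pairs $(e,u)$ for which the r.e. sets $W_u^\emptyset$ and $\{x:D_x\subseteq W_e\}$ are complementary. This is a $\Pi_2^0$ condition, and a suitable $u$ exists whenever $W_e$ is recursive. So $S$ is an $\emptyset$-guard system for $\mathcal R$, and $\mathcal R\le_s\mathcal{CUT}_\emptyset$.

To pass to periodic sets we use van der Corput's digit reversal in the factorial base. Write $n=\sum_{k\ge1}d_k\,k!$ with $0\le d_k\le k$, and put
$$t(n)=\sum_{k\ge1}\frac{d_k}{(k+1)!}.$$
As $n$ ranges below $m!$, the value $t(n)$ ranges over all multiples of $1/m!$ in $[0,1)$. In particular, the range of $t$ is dense in $[0,1]$.

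Since $\sum_{k\ge m}k/(k+1)!=1/m!$ and only finitely many $d_k$ are nonzero,
$$0\le t(n)-t(n\bmod m!)<1/m!.$$
If $r$ is a multiple of $1/m!$, the set $\{n:t(n)<r\}$ therefore has period $m!$.

Let $b(q)=\frac12\bigl(1+\frac{q}{1+|q|}\bigr)$. This function is continuous and strictly increasing, and it maps $\mathbb Q$ into $\mathbb Q\cap(0,1)$. The r.e. map
$$X\mapsto\{n:(\exists q\in X)[t(n)<b(q)]\}$$
takes $\mathrm{Cut}(r)$, for rational $r$, to the periodic set $\{n:t(n)<b(r)\}$. By density it is one-one on $\mathcal{CUT}_\emptyset$.

The r.e. map $X\mapsto\{w:|w|\in X\}$, where $w$ ranges over strings, takes $\mathcal{PER}$ one-one into $\mathcal{REG}$. Lemma 4(b) now gives $\mathcal{CUT}_\emptyset\le_s\mathcal{PER}\le_s\mathcal{REG}$. Finally, $\mathcal{REG}\subseteq\mathcal R$. ∎

Say that $\mathcal L$ *contains a $B$-chain* if there is a uniformly r.e. family $(A_q)_{q\in\mathbb Q}$ such that $A_p\subset A_q$ whenever $p<q$, and
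$$\bigcup_{q<a_B+r}A_q\in\mathcal L\qquad\text{for every }r\in\mathbb Q.$$

**Theorem 11.** *For every class $\mathcal L$,*

(a) *$\mathcal L$ is strongly complete iff it contains a $K$-chain;*

(b) *$\mathcal{REG}\le_s\mathcal L$ iff $\mathcal L$ contains an $\emptyset$-chain;*

(c) *$\mathcal L\le_s\mathcal{REG}$ iff $\mathcal L$ has an $\emptyset$-guard system.*

*Proof.* Part (c) follows from Theorems 7 and 10. For (a) and (b), it suffices by Theorem 10 to show that $\mathcal{CUT}_B\le_s\mathcal L$ iff $\mathcal L$ contains a $B$-chain.

Given a $B$-chain, the r.e. map $X\mapsto\bigcup_{q\in X}A_q$ takes $\mathcal{CUT}_B$ into $\mathcal L$. It is one-one on cuts because there are two rationals between any two distinct reals. Apply Lemma 4(b).

Conversely, take $\Gamma$ from Lemma 4(a) and put $A_q=\Gamma(\mathrm{Cut}(q))$. For rationals $p<q$, choose $x,y\in a_B+\mathbb Q$ with $p<x<y<q$. Since $\Gamma$ is one-one on $\mathcal{CUT}_B$,
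$$A_p\subseteq\Gamma(\mathrm{Cut}(x))\subset\Gamma(\mathrm{Cut}(y))\subseteq A_q.$$
Also $\bigcup_{q<a_B+r}A_q=\Gamma(\mathrm{Cut}(a_B+r))\in\mathcal L$. ∎

Under a mild closure assumption, (c) takes a simpler form. The forward implication below is essentially the argument of [7, Theorem 13].

**Corollary 12.** *Suppose $L\cup\{x\}\in\mathcal L$ for all $L\in\mathcal L$ and $x\in N$. Then $\mathcal L\le_s\mathcal{REG}$ iff $\mathcal L\subseteq\mathcal R$.*

*Proof.* Suppose $\mathcal L$ has an $\emptyset$-guard system, and choose $(e,u)$ for $L$ by (G1). Then $x\notin L$ iff $L\cup\{x\}$ triggers $u$. This is an r.e. condition, so $L$ is recursive. The converse follows from Theorem 10(b). ∎

The remaining choices of $B$ give a copy of the r.e. Turing degrees between $\mathcal{REG}$ and $\mathcal E$.

**Theorem 13.** *For r.e. sets $B$ and $C$, $\mathcal{CUT}_B\le_s\mathcal{CUT}_C$ iff $B\le_T C$.*

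*Proof.* By Theorem 7, $\mathcal{CUT}_B$ has a $B$-guard system. If $B\le_T C$, indices of sets r.e. in $B$ translate recursively into indices of the same sets relative to $C$. This gives a $C$-guard system, and hence the reduction.

Conversely, take a $C$-guard system for $\mathcal{CUT}_B$ and choose $(e,u)$ for $\mathrm{Cut}(a_B)$ by (G1). If $q\le a_B$, then $\mathrm{Cut}(q)$ does not trigger $u$. If $q>a_B$, then $\mathrm{Cut}(q)$ contains $\mathrm{Cut}(a_B+r)$ for some rational $r>0$, so it triggers $u$ by (G2).

The rationals above $a_B$ are therefore r.e. in $C$. Those below it are r.e., so $a_B$ is computable in $C$. If $B$ is finite or cofinite, it is recursive. Otherwise $a_B$ is not dyadic, and $C$ computes its binary expansion, which gives $B$. ∎

## 5 Weakly Complete Classes

Guards distinguish a language from its supersets. For weak reductions we look at subsets instead. Following [1], a *tell-tale* of $L$ in $\mathcal L$ is a finite $F\subseteq L$ such that no $L'\in\mathcal L$ satisfies $F\subseteq L'\subset L$.

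**Definition 14.** Put $\mathcal L^{(0)}=\mathcal L$. Let $\mathcal L^{(\alpha+1)}$ consist of the members of $\mathcal L^{(\alpha)}$ that have no tell-tale in $\mathcal L^{(\alpha)}$, and take intersections at limit ordinals. Then $\mathrm{rank}(\mathcal L)$ is the least $\alpha$ with $\mathcal L^{(\alpha)}=\emptyset$. If there is none, the rank is $\infty$, which exceeds every ordinal.

Since $\mathcal L$ is countable, the process stabilizes at a countable stage. Call a class *tell-tale-free* if none of its members has a tell-tale in it. A tell-tale-free subclass survives every stage, and the final class is tell-tale-free. So the rank is $\infty$ exactly when there is a nonempty tell-tale-free subclass. The cofinite languages form such a subclass of both $\mathcal{REG}$ and $\mathcal E$.

**Theorem 15.** *If $\mathcal L\le_w^*\mathcal M$, then $\mathrm{rank}(\mathcal L)\le\mathrm{rank}(\mathcal M)$.*

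*Proof.* We show by induction on $\alpha$ that $\Theta[\sigma,L]\in\mathcal M^{(\alpha)}$ whenever $L\in\mathcal L^{(\alpha)}$ and $\sigma$ is stable for $L$. By Lemma 5(a), this suffices.

The case $\alpha=0$ is Lemma 5(b), and limit stages are immediate. Let $L\in\mathcal L^{(\alpha+1)}$. By induction, $\Theta[\sigma,L]\in\mathcal M^{(\alpha)}$. Apply Lemma 5(c) with $\mathcal L'=\mathcal L^{(\alpha)}$. The languages $\Theta[\sigma',L']$ it provides also lie in $\mathcal M^{(\alpha)}$ by induction. Hence $\Theta[\sigma,L]$ has no tell-tale in $\mathcal M^{(\alpha)}$. ∎

To construct reductions we arrange target languages in a tree. Let $U$ be a nonempty set of finite sequences of numbers, closed under prefixes. The *label* of $\mu=(\langle n_0,t_0\rangle,\ldots,\langle n_{k-1},t_{k-1}\rangle)$ is $\ell(\mu)=(n_0,\ldots,n_{k-1})$. Put $\widehat U=\{\mu:\ell(\mu)\in U\}$. The *children* of $\mu$ are the sequences $\mu\diamond m\in\widehat U$.

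**Definition 16.** A *descent system over $U$* in $\mathcal M$ is a family $(M_\mu)_{\mu\in\widehat U}$ of pairwise distinct members of $\mathcal M$ such that

(a) $M_{\mu\diamond m}\subseteq M_\mu$ for every child $\mu\diamond m$, and

(b) each finite subset of $M_\mu$ lies in $M_{\mu\diamond m}$ for all but finitely many children $\mu\diamond m$.

If $U$ contains all finite sequences, the system is called a *descent tree*.

**Lemma 17.** *Let classes $\mathcal C_\nu\subseteq\mathcal M$ be given for $\nu\in U$, with $\mathcal C_\Lambda\ne\emptyset$. Suppose that whenever $\nu\diamond n\in U$, $M\in\mathcal C_\nu$ and $F\subseteq M$ is finite, some $M'\in\mathcal C_{\nu\diamond n}$ satisfies $F\subseteq M'\subset M$. Then $\mathcal M$ contains a descent system over $U$.*

*Proof.* We choose languages $M_\mu\in\mathcal C_{\ell(\mu)}$ and finite sets $F_\mu\subseteq M_\mu$. Start with any $M_\Lambda\in\mathcal C_\Lambda$ and with $F_\Lambda=\emptyset$.

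Treat the children $\mu\diamond m$ of $\mu$ in increasing order of $m$. Let $F_{\mu\diamond m}$ consist of $F_\mu$, the set $M_\mu\cap[0,m)$, and one element of $M_\mu-M_{\mu\diamond m'}$ for each earlier child $\mu\diamond m'$. Choose $M_{\mu\diamond m}\in\mathcal C_{\ell(\mu\diamond m)}$ with
$$F_{\mu\diamond m}\subseteq M_{\mu\diamond m}\subset M_\mu.$$

Conditions (a) and (b) hold, and the languages strictly decrease along each branch. If $\lambda\supseteq\mu\diamond m$ and $\lambda'\supseteq\mu\diamond m'$ with $m'<m$, then $M_\lambda\supseteq F_{\mu\diamond m}$ has an element outside $M_{\mu\diamond m'}\supseteq M_{\lambda'}$. So all the languages are distinct. ∎

Say that $\pi_0,\pi_1,\ldots\in U$ *settles on* $\nu$ if $\nu$ is a prefix of all but finitely many $\pi_s$, and no proper extension of $\nu$ has this property.

**Lemma 18.** *Let $(M_\mu)$ be a descent system over $U$, and let $\pi$ map finite input sequences into $U$. There is a possibly noncomputable operator $\Theta$ with the following property. Whenever $(\pi(T[s]))_s$ settles on $\nu$, the output $\Theta(T)$ is a text for some $M_\mu$ with $\ell(\mu)=\nu$. If $\pi$ is recursive and $(M_\mu)$ is a uniformly r.e. descent tree, then $\Theta$ is computable.*

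*Proof.* Write $\pi_s=\pi(T[s])$, and fix finite sets $M_{\mu,s}$ increasing to $M_\mu$. We maintain a node $\mu_s$ with label $\pi_s$ and a finite output set $O_s\subseteq M_{\mu_s}$. Start with $O_0=\emptyset$ and any node with label $\pi_0$.

Let $k_s$ be the length of the longest common prefix of $\pi_s$ and $\pi_{s+1}$, and let $\lambda=\mu_s[k_s]$. Put
$$O_{s+1}=O_s\cup M_{\lambda,s}\subseteq M_\lambda,$$
and output the new elements followed by $\#$. Extend $\lambda$, one entry at a time, to a node $\mu_{s+1}$ with label $\pi_{s+1}$ and $O_{s+1}\subseteq M_{\mu_{s+1}}$. This is possible by Definition 16(b), since infinitely many children carry each required label. In the effective case a suitable child is found by dovetailing.

Suppose $(\pi_s)$ settles on $\nu$. Then $k_s\ge|\nu|$ for all large $s$. So $\mu_s[|\nu|]$ is eventually a fixed node $\mu$ with label $\nu$, and every $O_s$ lies in $M_\mu$. Also $k_s=|\nu|$ infinitely often, since otherwise a longer prefix would stabilize. At these stages $M_{\mu,s}$ is included in the output. Hence $\bigcup_sO_s=M_\mu$. ∎

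**Theorem 19.** (a) *A class containing a uniformly r.e. descent tree is weakly complete.*

(b) *Every weakly complete class contains a descent tree for which a grammar for $M_\mu$ is computable from $\mu$ with oracle $\emptyset''$.*

(c) *$\mathcal E\le_w^*\mathcal M$ iff $\mathrm{rank}(\mathcal M)=\infty$ iff $\mathcal M$ contains a descent tree.*

*Proof.* (a) We use the agreement counters of [7, Theorem 10]. Let $c_e(\sigma)$ be the largest $t\le|\sigma|$ such that
$$W_{e,t}\subseteq\mathrm{content}(\sigma)\quad\text{and}\quad\mathrm{content}(\sigma[t])\subseteq W_{e,|\sigma|}.$$
Along a text for $L$, this counter is nondecreasing, and it is unbounded iff $W_e=L$.

Put $\pi(\sigma)=(c_0(\sigma),\ldots,c_{|\sigma|-1}(\sigma))$. On a text for $L$, these values settle on a sequence whose length is the least grammar for $L$. Take $\Theta$ from Lemma 18. Given $p$, use $\emptyset''$ to find the unique $\mu$ with $M_\mu=W_p$, and output $|\mu|$. This is a decoder, so Lemma 3 applies.

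(b) Let $\Theta,\Psi$ witness $\mathcal E\le_w\mathcal M$, and put
$$\mathcal C=\{\Theta[\sigma,L]:L\text{ is cofinite and }\sigma\text{ is stable for }L\}.$$
By Lemma 5, $\mathcal C$ is a nonempty tell-tale-free subclass of $\mathcal M$.

A grammar for $\Theta[\sigma,L]$ is computable from $\sigma$ and the finite complement of $L$. Stability is a $\Pi_2^0$ condition on these data. So $\emptyset''$ can enumerate grammars for exactly the members of $\mathcal C$. It can therefore make all the choices in Lemma 17, with $\mathcal C_\nu=\mathcal C$ for every $\nu$.

(c) The first condition implies the second by Theorem 15. The second implies the third by Lemma 17, applied to a nonempty tell-tale-free subclass. The third implies the first by the proof of (a), with the effectiveness requirements dropped. ∎

**Corollary 20.** *Suppose $\mathcal M$ contains a nonempty tell-tale-free indexed family in which inclusion is decidable from the indices. Then $\mathcal M$ is weakly complete.*

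*Proof.* All choices in Lemma 17 can be made recursively within this family. Apply Theorem 19(a). ∎

This applies to the cofinite languages, and hence to $\mathcal{REG}$. It also contains [7, Theorem 10], whose class $\mathbf{iCOINIT}_*$ consists of the sets $\{\langle x,y\rangle:x\ge i\}\cup F$ with $i\in N$ and $F$ finite. Since $\mathcal{REG}\le_s\mathcal{CUT}_B$, all the strong degrees of Theorem 13 lie inside the complete weak degree.

For computable reductions, rank alone does not give completeness.

**Proposition 21.** *There is a class of cofinite languages that has a descent tree as in Theorem 19(b), but is not weakly complete.*

*Proof.* A weakly complete class contains a uniformly r.e. sequence of pairwise distinct languages, namely the contents of the images of the texts $nnn\ldots$.

Run the construction of Lemma 17 in the cofinite languages with oracle $\emptyset''$. Choose one node at each step $e=0,1,\ldots$, after its parent and earlier siblings. At the end of step $e$, test whether the $e$-th partial recursive function $\varphi_e$ is total. If it is, and one of $W_{\varphi_e(0)},\ldots,W_{\varphi_e(e+1)}$ has not been chosen, forbid one such language permanently.

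Each step has infinitely many candidates and only finitely many forbidden languages, so the construction succeeds. Only $e+1$ languages have been chosen by the end of step $e$. Hence the resulting class omits a member of every uniformly r.e. sequence of pairwise distinct languages. ∎

## 6 Degrees between $\mathbf{iRINIT}$ and $\mathcal{REG}$

We first show that, apart from computability, rank decides every comparison between classes of different ranks.

**Theorem 22.** *If $\mathrm{rank}(\mathcal L)<\mathrm{rank}(\mathcal M)$, then $\mathcal L\le_w^*\mathcal M$ and $\mathcal M\not\le_w^*\mathcal L$.*

*Proof.* The second assertion follows from Theorem 15. For the first, let $\alpha=\mathrm{rank}(\mathcal L)$ and list $\mathcal L$ without repetition as $L_0,L_1,\ldots$; the list may be finite.

Let $\rho_i<\alpha$ satisfy $L_i\in\mathcal L^{(\rho_i)}-\mathcal L^{(\rho_i+1)}$, and choose a tell-tale $F_i$ of $L_i$ in $\mathcal L^{(\rho_i)}$. Then
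$$F_i\subseteq L_j\subset L_i\quad\Longrightarrow\quad\rho_j<\rho_i.\tag{2}$$

Let $U$ consist of the finite sequences of indices along which $\rho$ strictly decreases. Put $\mathcal C_\Lambda=\mathcal M^{(\alpha)}$, which is nonempty, and $\mathcal C_{\nu\diamond i}=\mathcal M^{(\rho_i)}$. Whenever $\nu\diamond i\in U$, we have $\mathcal C_\nu\subseteq\mathcal M^{(\rho_i+1)}$. So Lemma 17 gives a descent system $(M_\mu)$ over $U$.

Call $i$ *plausible* for a set $X$ if $F_i\subseteq X\subseteq L_i$. Define a sequence $\pi(X)$ as follows. Its first entry is the least plausible index. After an entry $i$ comes the least plausible $j$ with $L_j\subset L_i$. Stop when the required index does not exist. By (2), $\pi(X)$ is finite and belongs to $U$.

Let $T$ be a text for $L\in\mathcal L$, and put $\nu=\pi(L)$. The index of $L$ is plausible for $L$, so $\nu$ ends with that index.

Any fixed index is, for all large $s$, plausible for $\mathrm{content}(T[s])$ iff it is plausible for $L$. Hence $\nu$ is a prefix of all but finitely many of the sequences $\pi(\mathrm{content}(T[s]))$. No $\nu\diamond j$ has this property, since that would give $L\subseteq L_j\subset L$. Thus these sequences settle on $\nu$.

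Apply Lemma 18. The output language $M_\mu$ determines $\mu$, hence $\nu$, and hence $L$. So a decoder exists, and Lemma 3 completes the proof. ∎

We now return to computable reductions. The class $\mathbf{iRINIT}$ of [7] consists of all finite sets together with the languages
$$RINIT_r=\{\langle q,y\rangle:q\in\mathbb Q\cap[0,r],\ y\in N\},\qquad r\in\mathbb Q\cap[0,1].$$
Each finite set is its own tell-tale. The infinite members have none, because the class contains their finite subsets. Among the infinite members, $\{\langle r,0\rangle\}$ is a tell-tale of $RINIT_r$. Thus $\mathbf{iRINIT}$ has rank 2. By Theorem 15, every class reduced to it in [7] has rank at most 2.

**Theorem 23.** *There are classes $\mathcal H_\alpha\subseteq\mathcal R$ of rank $\alpha+1$, for $2\le\alpha<\omega_1$, such that*
$$\mathbf{iRINIT}<\mathcal H_\beta<\mathcal H_\alpha<\mathcal{REG}\qquad(2\le\beta<\alpha<\omega_1)$$
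*holds for both $<_s$ and $<_w$. Every class that is incomplete under $\le_w^*$ is $\le_w^*$-reducible to some $\mathcal H_\alpha$.*

*Proof.* Let $h_n(x)=1-2^{-n}+2^{-n-1}x$. This is a recursive increasing bijection of $\mathbb Q$, and it takes $(0,1]$ to $(1-2^{-n},\,1-2^{-n-1}]$.

Define sets $X_\alpha\subseteq\mathbb Q\cap(0,1]$ by recursion. Put $X_0=\{1\}$. For countable $\alpha>0$, choose a sequence $(\beta_n)$ of ordinals below $\alpha$ in which each such ordinal occurs infinitely often, and put
$$X_\alpha=\{1\}\cup\bigcup_{n\in N}h_n[X_{\beta_n}].$$

For $r\in Y\subseteq\mathbb Q$, the language $\mathrm{Cut}(r)$ has no tell-tale in $\{\mathrm{Cut}(y):y\in Y\}$ iff $r$ is the limit of a strictly increasing sequence from $Y$. We may therefore carry out Definition 14 directly on sets of rationals, keeping at each successor stage the points that are limits from below.

We show by induction that $X_\alpha^{(\alpha)}=\{1\}$. This is clear for $\alpha=0$. For $\alpha>0$, a sequence from $X_\alpha$ increasing to a point of a block $h_n[X_{\beta_n}]$ eventually lies in that block. So the process acts on each block separately. By induction, block $n$ meets $X_\alpha^{(\gamma)}$ iff $\gamma\le\beta_n$. At each stage $\gamma<\alpha$ infinitely many blocks remain, so $1$ survives to stage $\alpha$. At that stage no block remains. Thus the cuts at the points of $X_\alpha$ form a class of rank $\alpha+1$.

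Write $A\oplus C=\{2x:x\in A\}\cup\{2x+1:x\in C\}$, and put
$$\mathcal H_\alpha=\{L\oplus\emptyset:L\in\mathbf{iRINIT}\}\cup\{\emptyset\oplus\mathrm{Cut}(r):r\in X_\alpha\}.$$
Languages from different parts are disjoint, and a tell-tale of a nonempty language can be taken nonempty. Hence the deletion process treats the two parts separately, and $\mathrm{rank}(\mathcal H_\alpha)=\alpha+1$.

The map $L\mapsto L\oplus\emptyset$ takes $\mathbf{iRINIT}$ into $\mathcal H_\beta$. For $\beta<\alpha$, choose $n$ with $\beta_n=\beta$ in the definition of $X_\alpha$. Then $A\oplus C\mapsto A\oplus h_n[C]$ takes $\mathcal H_\beta$ into $\mathcal H_\alpha$. Both maps are r.e. maps with recursive decoders. The second depends only on the single number $n$, so the sequence $(\beta_n)$ need not be effective. Also $\mathcal H_\alpha\subseteq\mathcal R\le_s\mathcal{REG}$ by Theorem 10.

This gives all the strong reductions. The ranks satisfy $2<\beta+1<\alpha+1<\infty$, so by Theorem 15 none of them can be reversed, even weakly.

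Finally, a class that is incomplete under $\le_w^*$ has countable rank by Theorem 19(c). By Theorem 22, it is $\le_w^*$-reducible to $\mathcal H_\alpha$ for every sufficiently large countable $\alpha$. ∎
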